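\documentclass[10pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb E}
\newcommand{\Res}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\nn}{\mathsf n}
\newcommand{\tn}[1]{[\![#1]\!]}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{Scalability of asynchronous coarse-space correction\\ under independent random delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper studies the weak scalability of asynchronous restricted additive Schwarz iterations with multiplicative coarse-space correction. Updates and bounded delays are independent random variables, with the same delay laws for all processes, and coarse solutions may be reused. For diagonally dominant symmetric M-matrices with comparable coefficients, and connected subdomains of bounded size and limited overlap, we prove mean-square convergence for every coarse damping factor $\theta\le c\Res^{-1/2}$. Here $\Res$ is the largest diagonal entry of the inverse of the scaled matrix. Local solves are undamped when the processes have equal speeds, and are otherwise relaxed in inverse proportion to speed. On three-dimensional quasi-uniform meshes $\Res$ is bounded, so a fixed small $\theta$ and one coarse unknown per subdomain give a rate independent of the number $p$ of subdomains. The estimate extends to sparse positive definite matrices with under-relaxed block-Jacobi solves. For Poisson's problem with piecewise constant coarse functions and constant coarse latency, the threshold is sharp in low dimension: it has order $p^{-1/2}$ in one dimension and $(\log p)^{-1/2}$ in two. Finally, in a three-dimensional example, arbitrarily small uncompensated speed differences make the mean iterate diverge for any fixed $\theta$ once $p$ is large.
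\end{abstract}

\section{Introduction}

Consider a sparse symmetric positive definite system
\[
Ax=b,\qquad A\in\mathbb R^{n\times n},
\]
distributed over $p$ processes. A two-level Schwarz method alternates the steps
\[
x\leftarrow x+\theta N(b-Ax),\qquad x\leftarrow x+M(b-Ax),
\]
where $N$ is a coarse solver, $\theta>0$ is a damping factor and $M$ collects the subdomain solvers. The purpose of the first step is weak scalability: the convergence rate should stay bounded away from $1$ when $p$ grows and the subdomain size is fixed. For synchronous methods this subject is treated in \cite{TW}.

Asynchronous iterations \cite{CM,Baudet} let each process work with outdated data instead of waiting. Additive coarse corrections were brought into this setting in \cite{WC,Glusa}, and multiplicative ones by Gbikpi-Benissan and Magoul\`es \cite{GM}. On a three-dimensional Poisson problem with one coarse unknown per subdomain, the latter authors observed good scaling up to 1600 cores, although each coarse solution was applied several times. They also observed an early deterioration under load imbalance. Their theory gives convergence for sufficiently small $\theta$, with no control of $\theta$ or of the rate as $p$ grows. Their undamped M-matrix result uses $I-NA\ge0$. This fails for every proper Galerkin coarse space containing the constant vector, since a nonnegative matrix that annihilates this vector is zero.

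Probabilistic models of asynchrony are analyzed in \cite{Strikwerda,Lale}. Rates for one-level randomized relaxation with delays are proved in \cite{ADG,CarsonMa}, and deteriorate with the smallest eigenvalue of $A$. Griebel and Oswald \cite{GO} obtain scalable rates for randomly selected subspace corrections, but each correction is computed from the current iterate and applied as a whole. We know of no published scalability result for the method of \cite{GM} with its piecewise constant coarse space.

We answer the question for independent random updates and bounded, identically distributed delays. With $A$ scaled so that $a_{ii}\le1$, the relevant quantity is
\[
\Res:=\max_i\,(A^{-1})_{ii}\ge1 .
\]
For a Dirichlet graph Laplacian, this is the largest effective resistance between a node and the boundary. Under the assumptions of Section~\ref{sec:bg}, which include equal or compensated speeds, the method converges whenever $\theta\le c\Res^{-1/2}$. For Poisson's problem in dimension $d$, with piecewise constant coarse functions and constant coarse latency, the outcome is as follows.
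\begin{center}
\begin{tabular}{lccc}
\hline
& $d=1$ & $d=2$ & $d\ge3$\\
\hline
mean-square convergence if $\theta\le$ & $c\,p^{-1/2}$ & $c\,(\log p)^{-1/2}$ & $c$\\
mean-square divergence ($p$ large) if $\theta\ge$ & $C\,p^{-1/2}$ & $C\,(\log p)^{-1/2}$ & \\
rate independent of $p$ for some fixed $\theta$ & no & no & yes\\
\hline
\end{tabular}
\end{center}
The mechanism is that neighbors apply a correction at different times, which leaves small dipoles in the residual. The next coarse solve spreads their fields over the whole domain, and the variances add up to order $\Res$.

Related dimension effects are known for the smoothing and potlatch processes \cite{HL} and for noisy consensus networks \cite{Bamieh,Allegra}, where effective resistance also appears \cite{JO}. We borrow the duality between averaging and mass transport from \cite{HL}, and the splitting into a mean system and a noise feedback from stochastic control (see, e.g., \cite{Elia}). The main new steps are an energy estimate for the nonsymmetric restricted Schwarz operator and a cancellation estimate which allows undamped local solves.

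Section~\ref{sec:bg} sets up the model and Section~\ref{sec:theo} proves the convergence estimates. Section~\ref{sec:impl} relates them to implementation. Section~\ref{sec:poisson} contains the results on dimension and load imbalance for Poisson's problem, and Section~\ref{sec:concl} concludes.

\section{Computational background}\label{sec:bg}

\subsection{Schwarz methods and coarse-space correction}

The unknowns are partitioned into sets $O_1,\dots,O_p$, with $p\ge2$. Process $s$ owns $O_s$ and solves on a subdomain $\Omega_s\supseteq O_s$. Let $I_s$ be the diagonal projection onto $O_s$, $R_s$ the restriction to $\Omega_s$, and $A_s=R_sAR_s\T$. The restricted additive Schwarz preconditioner \cite{CS} and the associated operators are
\[
M=\sum_s I_sR_s\T A_s^{-1}R_s,\qquad L=MA,\qquad S=I-L,\qquad \Pi=NA .
\]
The choice $\Omega_s=O_s$ gives the block-Jacobi method. We write $\preceq$ for the order of symmetric matrices, $\one$ for the vector of ones and $\delta_i$ for the coordinate vectors. Distances and connectedness refer to the graph of $A$. Weak scaling is expressed by one fixed number $\nu$.
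\begin{itemize}
\item[(A1)] $A$ is symmetric positive definite, with $a_{ii}\le1$ and at most $\nu$ nonzero entries per row. Also $|\Omega_s|\le\nu$, $A_s\succeq\nu^{-1}I$, and no unknown lies in more than $\nu$ subdomains.
\item[(A2)] $N$ is symmetric and $0\preceq N\preceq A^{-1}\preceq\nu(N+I)$.
\end{itemize}
For undamped local solves we also need the following.
\begin{itemize}
\item[(A3)] $A$ is irreducible, $A\one\ge0$, and every nonzero off-diagonal entry is at most $-1/\nu$. Each $\Omega_s$ is connected and contains a \emph{private} unknown, which lies in no other subdomain.
\end{itemize}

Assumption (A2) allows inexact coarse solves. The solver used in the experiments of \cite{GM} is
\begin{equation}\label{eq:agg}
N=P\widetilde A^{-1}P\T,\qquad \widetilde A=P\T AP,\qquad P=[I_1\one,\dots,I_p\one].
\end{equation}
Under (A1) and (A3) it satisfies (A2), after enlarging $\nu$. Indeed, let $\bar x$ list the averages of $x$ over the sets $O_s$. Since $x\T Ax$ dominates the squared differences along edges, connectedness gives $\|x-P\bar x\|\le C\|x\|_A$, and hence $\|P\bar x\|_A\le C\|x\|_A$. Therefore $u\T x\le C(\|u\|_N+\|u\|)\|x\|_A$ for all $u$ and $x$, which is the last inequality of (A2).

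\subsection{Asynchronous iterative model}

The index $k$ counts ticks of a notional clock. For $k\ge0$,
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
y^k&=N\Big(b-A\sum_r I_rx^{k-\alpha_r(k)}\Big),\\
z^k&=x^k+\theta\sum_r I_r\,y^{\sigma(k-\beta_r(k))},\\
I_sx^{k+1}&=(1-\xi_s(k))I_sx^k+\xi_s(k)\,I_s\Big(Mb+S\sum_r I_rz^{k-\gamma_{sr}(k)}\Big),
\end{aligned}\right.
\end{equation}
with $x^k=z^k=x^0$ and $y^k=0$ for $k<0$. The delays $\alpha_r$, $\beta_r$ and $\gamma_{sr}$ concern messages to the coarse process, from it, and between subdomains. The index $\sigma(k)$ designates the coarse solution available at tick $k$. It is an arbitrary deterministic function with
\[
k-\tau\le\sigma(k)\le k-1 .
\]

All the variables $\alpha_r(k),\beta_r(k),\gamma_{sr}(k),\xi_s(k)$ are independent. Each of the three families of delays has one common law on $\{0,\dots,\tau\}$, which may be a point mass. Process $s$ updates with probability $q_s\le1-1/\nu$, its \emph{speed}, and uses a relaxation factor $\omega_s\in(0,1]$. Thus $\xi_s(k)=\omega_s$ with probability $q_s$, and $\xi_s(k)=0$ otherwise. Except in Section~\ref{sec:imbalance}, we assume
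\begin{equation}\label{eq:balance}
q_s\omega_s=q>0\qquad\text{for all }s .
\end{equation}
With equal speeds and $\omega_s=1$, the scheme \eqref{eq:model} is the centralized model of \cite{GM} under a random schedule.

\section{Theoretical results}\label{sec:theo}

\subsection{Preliminaries}

Positive constants $c,C$ depend only on $\nu,\tau,q$, unless stated otherwise. We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_B^2=u^*Bu$, and $\|u\|_*=\|u\|_{A^{-1}}$. From (A1), (A2) and $L\T=AM\T$,
\begin{equation}\label{eq:basic}
\|u\|\le C\|u\|_*,\quad \|L\T u\|_*\le C\|u\|,\quad
\|\Pi\T u\|_*\le\|u\|_N\le\|u\|_*,\quad \|\delta_i\|_*^2\le\Res .
\end{equation}
The symbol $\oint$ denotes the average over $|w|=1$.

Let $\hat\alpha(w)=\E w^{\alpha_r(k)}$, and define $\hat\beta,\hat\gamma$ likewise. Put
\[
\lambda(w)=qw\hat\gamma(w),\qquad a(w)=1-(1-q)w-\lambda(w),\qquad
F_\theta(w)=aI+\lambda L\T+\theta\lambda\hat\alpha\hat\beta\,\Pi\T S\T .
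\]
For $|w|\le1$ we have
\begin{equation}\label{eq:scalar}
|\lambda|\le q,\qquad |1-(1-q)w|\ge q+\tfrac12(1-q)|1-w|^2,\qquad \re a\ge0 .
\end{equation}
Since $a(1)=0$ and $a'(1)\le-1$, it follows that $c|1-w|\le|a|\le C|1-w|$ on the closed disc.

The fluctuation caused by one tick of process $s$ is described by the centered random polynomial
\begin{equation}\label{eq:noise}
\begin{aligned}
\nn_s[u]&=-(\xi_s-q)I_su+\sum_r\big(\xi_sw^{\gamma_{sr}}-q\hat\gamma\big)I_rS\T I_su\\
&=-(\xi_s-q)L\T I_su+(1-w)\sum_r\frac{\xi_s(w^{\gamma_{sr}}-1)-q(\hat\gamma-1)}{1-w}\,I_rS\T I_su .
\end{aligned}
\end{equation}
We isolate three properties of the one-level method.
\begin{itemize}
\item[(P1)] There is $Z$ with $0\preceq Z\preceq CI$ such that $X=A^{-1}+Z$ satisfies $u\T XL\T u\ge c\|u\|^2$ for all real $u$.
\item[(P2)] For each $\varepsilon_0>0$, $\|F_0(w)^{-1}\|_*\le C(\varepsilon_0)$ when $|w|\le1$ and $|1-w|\ge\varepsilon_0$.
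\item[(P3)] There is $Y$ with $I\preceq Y\preceq CI$ such that $\sum_s\E\oint\|F_0^{-1}\nn_s[u]\|_Y^2\le(1-c)\|u\|_Y^2$ for all real $u$.
\end{itemize}

\subsection{A general convergence estimate}

Let $e^k=x^k-A^{-1}b$ and $\Lambda=\Res+\theta^{-1}$.

\begin{theorem}\label{th:general}
Assume (A1), (A2), \eqref{eq:balance} and (P1)--(P3). If $0<\theta\le c\Res^{-1/2}$, then the iteration \eqref{eq:model} satisfies, for all $\psi\in\mathbb R^n$ and $k\ge0$,
\begin{equation}\label{eq:main}
\E|\psi\T e^k|^2\le C\Lambda\,(1-c/\Lambda)^k\,\|\psi\|_*^2\,\|e^0\|_A^2 .
\end{equation}
The constants depend only on $\nu,\tau,q$ and those in (P1)--(P3).
\end{theorem}

Summing over an $A^{-1}$-orthonormal basis gives
\begin{equation}\label{eq:energy}
\E\|e^k\|_A^2\le Cn\Lambda(1-c/\Lambda)^k\|e^0\|_A^2 ,
\end{equation}
so convergence also holds almost surely. The proof needs two lemmas on the mean dynamics.

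\begin{lemma}\label{lem:res}
Assume (P1) and (P2), and let $0\le\theta\le c$. Then $F_\theta(w)$ is invertible for $|w|\le1$. For a fixed vector $f$, the function $u=F_\theta^{-1}f$ satisfies
\begin{gather}
\|u\|^2+(\theta+|1-w|)\|u\|_*^2\le C\|u\|_*\|f\|_*,\label{eq:point}\\
\oint\big(\|u\|^2+\theta\|u\|_*^2\big)\le C\|f\|_*^2 .\label{eq:int}
\end{gather}
\end{lemma}
\begin{proof}
Let $\langle u,v\rangle=u^*Xv$. Its norm is equivalent to $\|\cdot\|_*$. By (P1) and \eqref{eq:basic},
\begin{gather*}
\re\langle u,L\T u\rangle\ge c\|u\|^2,\qquad
|\langle u,L\T u\rangle|=|u^*(M\T+ZL\T)u|\le C\|u\|^2,\\
\langle u,\Pi\T S\T u\rangle=\|u\|_N^2-u^*NL\T u+u^*Z\Pi\T S\T u
=\|u\|_N^2+O\big(\|u\|_N\|u\|+\|u\|^2\big).
\end{gather*}
Suppose first that $|1-w|\le\varepsilon_0$. Both $\lambda$ and $\lambda\hat\alpha\hat\beta$ equal $q+O(\varepsilon_0)$. For $\varepsilon_0$ and $\theta$ small, the real part and the modulus of $\langle u,(F_\theta-aI)u\rangle$ are therefore both comparable to $\|u\|^2+\theta\|u\|_N^2$. By (A2), this is comparable to $\|u\|^2+\theta\|u\|_*^2$. As $\re a\ge0$, we obtain
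\[
\|u\|^2+\theta\|u\|_*^2\le C\re\langle u,F_\theta u\rangle,\qquad
|a|\,\|u\|_*^2\le C|\langle u,F_\theta u\rangle| .
\]
If $|1-w|\ge\varepsilon_0$, then (P2) and $\|F_\theta-F_0\|_*\le C\theta$ give $\|F_\theta^{-1}\|_*\le C$. This proves invertibility and \eqref{eq:point}.

In both regions, $\|u\|^2+\theta\|u\|_*^2\le C\re\langle f,u\rangle+C'\|f\|_*^2$ for a suitable $C'$. The function $u$ is analytic and $u(0)=f$. Hence $\oint\langle f,u\rangle=\|f\|_X^2$, and \eqref{eq:int} follows.
\end{proof}

\begin{lemma}\label{lem:local}
Assume (P1) and (P2), and let $0<\varepsilon:=\theta\sqrt\Res\le c$. For $\varphi=L\T\delta_i$ and for $\varphi=(1-w)\delta_i$,
\[
\oint\|F_\theta^{-1}\varphi\|_*^2\le C\Lambda,\qquad
\oint\|F_0^{-1}\varphi\|^2\le C,\qquad
\oint\|(F_\theta^{-1}-F_0^{-1})\varphi\|^2\le C\varepsilon .
\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:int} for $L\T\delta_i$ and from \eqref{eq:point} for $(1-w)\delta_i$. Put $\phi=\lambda F_0^{-1}L\T\delta_i$, so that
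\begin{equation}\label{eq:ident}
aF_0^{-1}\delta_i=\delta_i-\phi .
\end{equation}
Since $(1-w)/a$ is bounded, the second bound follows from \eqref{eq:ident} and \eqref{eq:int} with $\theta=0$. Moreover, \eqref{eq:point} and \eqref{eq:ident} give $\|\phi\|_*^2\le C\min(\Res,|1-w|^{-2})$.

We have $F_\theta^{-1}-F_0^{-1}=-\theta\lambda\hat\alpha\hat\beta F_\theta^{-1}\Pi\T S\T F_0^{-1}$. Applied to $\varphi$, this is a combination, with bounded scalar coefficients, of
\[
\theta F_\theta^{-1}\Pi\T S\T\delta_i\qquad\text{and}\qquad \theta F_\theta^{-1}\Pi\T S\T\phi .
\]
The first vector contributes at most $C\theta^2\Res$, by \eqref{eq:int}. By \eqref{eq:point}, $\|F_\theta^{-1}f\|^2\le C\theta^{-1}\|f\|_*^2$. The second vector thus contributes at most $C\theta\oint\min(\Res,|1-w|^{-2})\le C\theta\sqrt\Res$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
\emph{Step 1: the adjoint iteration.}
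Let $\tilde e^k=z^k-A^{-1}b$. Put $\hat e^k=\sum_rI_re^{k-\alpha_r(k)}$ for $k\ge0$, and $\hat e^k=0$ for $k<0$. With $\Xi(k)=\sum_s\xi_s(k)I_s$,
\begin{equation}\label{eq:error}
\tilde e^k=e^k-\theta\sum_rI_r\Pi\hat e^{\sigma(k-\beta_r(k))},\qquad
e^{k+1}=(I-\Xi(k))e^k+\sum_{s,r}\xi_s(k)I_sSI_r\tilde e^{k-\gamma_{sr}(k)} .
\end{equation}
Fix $K$, extend the random variables independently to negative ticks, and reverse time by $t=K-k$. Write $\alpha^t,\beta^t$ for the delays at tick $k$, and $\xi^t,\Xi^t,\gamma^t$ for the variables at tick $k-1$. Let $\sigma^t=k-\sigma(k)$. We identify a sequence $(u^t)_{t\ge0}$ with the formal series $\sum_tu^tw^t$ and consider
\begin{equation}\label{eq:adj}
\begin{aligned}
v&=f_1+\sum_{t,s,r}w^{t+1+\gamma^t_{sr}}\xi_s^tI_rS\T I_su^t,&
h&=f_2+\sum_{t,r}w^{t+\beta_r^t}I_rv^t,\\
g&=f_3+\theta\sum_tw^{t+\sigma^t}\Pi\T h^t,&
u&=f_4+v+\sum_tw^{t+1}(I-\Xi^t)u^t-\sum_{t,r}w^{t+\alpha_r^t}I_rg^t .
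\end{aligned}
\end{equation}
The source $f=(f_1,\dots,f_4)$ consists of deterministic polynomials of degree at most $\tau$. Let $|f|^2$ be the sum of the squared $\|\cdot\|_*$-norms of their coefficients. The equations determine $v^t,h^t,g^t,u^t$ in this order. In particular, $v^t$ is independent of $\beta^t$, $g^t$ of $\alpha^t$, and $u^t$ of $(\xi^t,\gamma^t)$.

Define the pending source $f(T)$ as follows. In each equation keep $f_i$ and the terms of the sums with $t<T$, discard the powers below $w^T$, and divide by $w^T$. From time $T$ on, the solution solves a system \eqref{eq:adj} with source $f(T)$, fresh random variables and a shifted sequence $\sigma^t$.

Take $f=(0,0,0,\psi)$ and substitute \eqref{eq:error} backward into $\psi\T e^K$. Then $v^t,-\theta h^t,-g^t,u^t$ are the multipliers of $\tilde e^k,\Pi\hat e^{\sigma(k)},\hat e^k,e^k$ at the moment when these are eliminated. After all indices $k\ge1$ are eliminated, the remaining multipliers are given by $f(K)$, and each multiplies $e^0$ or $0$. Hence
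\begin{equation}\label{eq:dual}
|\psi\T e^K|\le C\,|f(K)|\,\|e^0\|_A .
\end{equation}

\emph{Step 2: mean and noise.}
Let $f$ be arbitrary. Fix a horizon $T$ and put $\tn{u}^2=\sum_{t\le T}\E\|u^t\|^2$, with $\tn u_*$ and $\tn u_Y$ defined likewise. All these quantities are finite.

Call $\mathsf m=\sum_{t,s}w^t\mathsf m_{t,s}(w)$ a \emph{local noise driven by $x$} if it has three properties. Each $\mathsf m_{t,s}$ is a polynomial of degree at most $C$, supported on a deterministic set of at most $C$ unknowns. Its coefficients have second moments at most $C\E\|I_sx^t\|^2$. Entries belonging to different pairs $(t,s)$ are orthogonal in $L^2(\mathbb P)$. If $B(w)$ is a matrix function analytic near the closed disc, the terms with $t>T$ do not affect $B\mathsf m$ up to time $T$. Parseval's identity then gives
\begin{equation}\label{eq:parseval}
\tn{B\mathsf m}^2\le C\tn x^2\max_i\oint\|B\delta_i\|^2,\qquad
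\tn{B\mathsf m}_*^2\le C\tn x^2\max_i\oint\|B\delta_i\|_*^2 .
\end{equation}

Subtract the means of the random factors in \eqref{eq:adj}. Since $w^\beta-\hat\beta$ and $w^\alpha-\hat\alpha$ vanish at $w=1$, we get
\begin{equation}\label{eq:split}
\begin{aligned}
v&=f_1+\lambda S\T u+\nn_v,& h&=f_2+\hat\beta v+(1-w)\nn_\beta,\\
g&=f_3+\theta\Pi\T\big(h+(1-w)h'\big),\qquad& F_0u&=f_1+f_4+\nn-\hat\alpha g-(1-w)\nn_\alpha .
\end{aligned}
\end{equation}
Here $h'=-\sum_tw^t(1+\dots+w^{\sigma^t-1})h^t$, so $\tn{h'}_*\le\tau\tn h_*$. By the independence noted in Step 1, $\nn_v,\nn_\beta,\nn_\alpha$ are local noises driven by $u,v,g$, respectively. Finally, $\nn=\sum_{t,s}w^{t+1}\nn_s[u^t]$, where $\nn_s$ uses $(\xi^t,\gamma^t)$. By \eqref{eq:noise}, $\nn=L\T\nn'+(1-w)\nn''$ with local noises $\nn',\nn''$ driven by $u$. Eliminating $g,h,v$ gives
\begin{equation}\label{eq:closed}
F_\theta u=\nn-(1-w)\nn_\alpha-\theta\hat\alpha\Pi\T\big(\hat\beta\nn_v+(1-w)\nn_\beta\big)-\theta\hat\alpha(1-w)\Pi\T h'+\tilde f ,
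\end{equation}
where $\tilde f$ is a deterministic polynomial of bounded degree whose coefficients have $\|\cdot\|_*$-norm at most $C|f|$.

\emph{Step 3: closing the estimates.}
Let $U=\tn u+|f|$ and $\varepsilon=\theta\sqrt\Res\le1$, so that $\theta^2\Lambda\le2\varepsilon$. From \eqref{eq:basic}, \eqref{eq:parseval} and \eqref{eq:split},
\[
\tn v\le CU,\qquad \tn v_*+\tn h_*\le C\big(\tn u_*+\sqrt\Res\,U\big),\qquad
\tn g+\tn g_*\le C\big(\theta\tn h_*+|f|\big).
\]
Apply $F_\theta^{-1}$ to \eqref{eq:closed}. The first two terms are estimated by \eqref{eq:parseval} and Lemma~\ref{lem:local}, the third by \eqref{eq:parseval} and \eqref{eq:int}, and the last by \eqref{eq:int}. For the fourth we use $\|(1-w)F_\theta^{-1}\|_*\le C$, from \eqref{eq:point}. This gives
\[
\tn u_*\le C\big(\sqrt\Lambda\,U+\sqrt\Res\,\tn g+\sqrt{\theta\Res}\,U+\theta\tn h_*+\theta^{-1/2}|f|\big)
\le C\big(\sqrt\Lambda\,U+\varepsilon\tn h_*\big).
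\]
For small $\varepsilon$ we deduce
\begin{equation}\label{eq:star}
\tn u_*+\tn v_*+\tn h_*\le C\sqrt\Lambda\,U,\qquad \tn g+\tn g_*\le C\big(\sqrt\varepsilon\,U+|f|\big).
\end{equation}
The same five terms, estimated in the Euclidean norm after subtracting $F_0^{-1}\nn$, give
\[
\tn{u-F_0^{-1}\nn}\le C\big(\sqrt\varepsilon\,U+\tn g+\varepsilon U+\theta\tn h_*+|f|\big)\le C\big(\sqrt\varepsilon\,U+|f|\big).
\]
By (P3) and orthogonality, $\tn{F_0^{-1}\nn}_Y\le(1-c)\tn u_Y$. Hence $c\tn u_Y\le C(\sqrt\varepsilon\,U+|f|)$. For small $\varepsilon$ this yields $U\le C|f|$, uniformly in $T$.

\emph{Step 4: exponential decay.}
Apart from what is left of $f$, each coefficient of $f(t)$ is a sum of boundedly many contributions generated during the previous $\tau+1$ steps. A contribution generated by $x=u^{t'},v^{t'}$ or $g^{t'}$ splits into its conditional mean and orthogonal local terms. Its expected squared $\|\cdot\|_*$-norm is thus at most $C\E(\|x\|_*^2+\Res\|x\|^2)$. A contribution generated by $h^{t'}$ has norm at most $\|h^{t'}\|_*$. By \eqref{eq:star} and $U\le C|f|$,
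\[
\sum_{t\ge0}\E|f(t)|^2\le C_1\Lambda|f|^2 .
\]
We conclude by Datko's argument \cite{Datko}. Restarting at time $t$ shows that $D_t=\sum_{t'\ge t}\E|f(t')|^2$ satisfies $D_t\le C_1\Lambda(D_t-D_{t+1})$. Therefore $\E|f(K)|^2\le D_K\le C_1\Lambda(1-1/(C_1\Lambda))^K|f|^2$, and \eqref{eq:dual} gives \eqref{eq:main}.
\end{proof}

\subsection{M-matrices}

Throughout this subsection we assume (A1), (A3) and \eqref{eq:balance}. Let $\partial\Omega_s$ be the nonempty set of unknowns outside $\Omega_s$ that are adjacent to it. We have $A_s^{-1}=\sum_j(I-A_s)^j$ with $I-A_s\ge0$, and $\Omega_s$ is connected. For $i\in O_s$, it follows that
\[
c\le M_{ij}\le C\quad(j\in\Omega_s),\qquad c\le S_{ij}\le1\quad(j\in\partial\Omega_s),
\]
and all other entries of these rows vanish. Also $M_{ii}\ge1$ and $S\one=\one-MA\one\le\one$.

We shall use the following \emph{chain property}. If $O_s$ and $O_r$ are at bounded distance, there is a sequence $s=s_0,\dots,s_l=r$ of bounded length with $\partial\Omega_{s_{j-1}}\cap O_{s_j}\ne\emptyset$. To see this, follow a shortest path from a private unknown of $s$ to one of $r$, starting with the label $s$. Whenever the path leaves the subdomain of the current label, replace the label by the owner of the current unknown. The last label must be $r$.

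\begin{lemma}\label{lem:P12}
Properties (P1) and (P2) hold.
\end{lemma}
\begin{proof}
The positive vector $x=A^{-1}\one$ satisfies $Sx=x-M\one<x$, so $S$ has spectral radius less than $1$. Put $\pi=(I-S\T)^{-1}A\one\ge0$. Then $S\T\pi\le\pi$, and $I-S\T=AM\T$ gives $M\T\pi=\one$. This identity implies $\pi\le\one$. Evaluated at a private unknown of $s$, it implies $\sum_{i\in O_s}\pi_i\ge c$. From $\pi\ge S\T\pi$ we get
\[
c\le\pi_j\le1\qquad\text{for }j\in\Gamma:=\bigcup_s\partial\Omega_s .
\]

Let $u$ be supported on $\Gamma$ and write $u_i=\pi_i\phi_i$. With all indices in $\Gamma$, the inequalities $S\one\le\one$ and $S\T\pi\le\pi$ give
\[
\mathcal E:=\sum_j\frac{u_j(L\T u)_j}{\pi_j}=\sum_j\pi_j\phi_j^2-\sum_{i,j}\pi_iS_{ij}\phi_i\phi_j
\ge\frac12\sum_{i,j}\pi_iS_{ij}(\phi_i-\phi_j)^2 .
\]
Since $\phi_i\phi_j\ge-\frac14(\phi_i-\phi_j)^2$,
\[
u\T Mu\ge\|u\|^2-C\sum_{M_{ij}>0}(\phi_i-\phi_j)^2 .
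\]
Consider the undirected graph on $\Gamma$ whose edges are the pairs with $S_{ij}>0$. Let $M_{ij}>0$ and $j\in O_r$. The chain property joins $i$ to a point of $O_r\cap\Gamma$ by a path of bounded length. That point and $j$ are both adjacent to every point of $\partial\Omega_r$. Each edge is used by boundedly many of the resulting paths from $i$ to $j$. Hence $u\T Mu+C_2\mathcal E\ge\|u\|^2$ for some constant $C_2$.

Let $Z$ be diagonal, with entries $C_2/\pi_j$ on $\Gamma$ and $C_3$ elsewhere. Split a general vector as $u=u'+u''$, with $u'$ supported on $\Gamma$ and $u''$ off $\Gamma$. We have $A^{-1}L\T=M\T$, and $S\T u$ vanishes off $\Gamma$. Therefore
\[
u\T XL\T u\ge\|u'\|^2-C\|u'\|\|u''\|+(C_3-C)\|u''\|^2 ,
\]
where $C$ does not depend on $C_3$. A large $C_3$ gives (P1).

On vectors supported on $\Gamma$, the Cauchy--Schwarz inequality shows that $S\T$ does not increase $\sum_ju_j^2/\pi_j$. Thus $\|(S\T)^j\|\le C$ for all $j$. The identity $(S\T)^j=I-L\T\sum_{l<j}(S\T)^l$ and \eqref{eq:basic} give $\|(S\T)^j\|_*\le1+Cj$. As $F_0=(1-(1-q)w)I-\lambda S\T$, a Neumann series and \eqref{eq:scalar} give (P2).
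\end{proof}

For (P3), we view the one-level adjoint iteration as a transport of signed mass. Its state is $\mu=(\mu_0,\dots,\mu_\tau)$, where $\mu_j\in\mathbb R^n$ is the mass due to arrive in $j$ steps. With $\mu_{\tau+1}=0$, one step is
\[
(\mathcal T\mu)_j=\mu_{j+1}+1_{\{j=0\}}(I-\Xi)\mu_0+\sum_{s,r}1_{\{\gamma_{sr}=j\}}\,\xi_sI_rS\T I_s\mu_0 .
\]
The random matrix $\mathcal T$ is nonnegative, with column sums at most $1$. Let $\mu^t$ be the state after $t$ independent steps from $\mu$, and let $\bar\mu=\sum_j\mu_j$.

\begin{lemma}\label{lem:P3}
We have
\begin{equation}\label{eq:transport}
\mathcal Q(\mu):=\sum_{t\ge0}\E\|\mu_0^t\|^2\le C\big(\|\bar\mu\|_*^2+\|\mu\|_1^2\big),
\end{equation}
and (P3) holds.
\end{lemma}
\begin{proof}
Since $\bar\mu^{t+1}=\bar\mu^t-AM\T\Xi\mu_0^t$,
\[
\|\bar\mu^t\|_*^2-\|\bar\mu^{t+1}\|_*^2=(\Xi\mu_0^t)\T M(\bar\mu^t+\bar\mu^{t+1}).
\]
The right-hand side is a quadratic form in the entries of $\mu^t$ with bounded nonnegative coefficients. The coefficient of $(\mu^t_0)_i^2$ is at least $\xi_s$ for $i\in O_s$. The form couples only positions $\mathsf x=(i,j)$ and $\mathsf x'=(i',j')$ with $i,i'$ at bounded distance, which we write $\mathsf x\sim\mathsf x'$. Only entries of opposite signs contribute negatively, and every entry is bounded by $\|\mu\|_1$. With $\kappa(\mu)=\sum_{\mathsf x\sim\mathsf x'}\min(\mu_{\mathsf x}^+,\mu_{\mathsf x'}^-)$, summation over $t$ gives
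\begin{equation}\label{eq:cancel}
q\,\mathcal Q(\mu)\le\|\bar\mu\|_*^2+C\|\mu\|_1\sum_t\E\kappa(\mu^t).
\end{equation}

We show that nearby masses of opposite signs cancel with positive probability. Let $\mathsf x\sim\mathsf x'$, with owners $s$ and $r$. Take a chain $s=s_0,\dots,s_l=r$, stopped at the first occurrence of $r$. Choose $i_*\in\partial\Omega_r$, with owner $s_{l+1}$. Prescribe the activity of $s_0,\dots,s_{l+1}$ as follows: $s_0,\dots,s_l$ update one at a time in this order, and there are $\tau$ idle steps before and after each update. This event has probability at least $c$.

On this event, a fraction at least $c$ of a unit mass started at $\mathsf x$ reaches $O_r$, while a mass started at $\mathsf x'$ waits there. After the update of $r$, both have a fraction at least $c$ at the position $(i_*,0)$. The $\ell^1$ norm never increases. So there is a bounded $t_0$ such that, after $t_0$ steps, the image of $\delta_{\mathsf x}-\delta_{\mathsf x'}$ has expected $\ell^1$ norm at most $2-c$.

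Suppose that each position belongs to at most $C_4$ pairs. We can write
\[
\mu=C_4^{-1}\sum_{\mathsf x\sim\mathsf x'}\min(\mu_{\mathsf x}^+,\mu_{\mathsf x'}^-)(\delta_{\mathsf x}-\delta_{\mathsf x'})+\mu',
\qquad\|\mu'\|_1=\|\mu\|_1-2\kappa(\mu)/C_4 .
\]
Applied to $\mu^t$, this gives $\E\|\mu^{t+t_0}\|_1\le\E\|\mu^t\|_1-c\,\E\kappa(\mu^t)$. Hence $\sum_t\E\kappa(\mu^t)\le C\|\mu\|_1$, and \eqref{eq:cancel} proves \eqref{eq:transport}.

Now identify $\mu$ with $\sum_j\mu_jw^j$. Then $\mathcal T\mu=\E\mathcal T\mu+\sum_s\nn_s[\mu_0]$, and $\sum_t\E\mu_0^tw^t=F_0^{-1}\mu$. Define
\[
\|u\|_Y^2=\|u\|^2+\sum_s\E\mathcal Q(\nn_s[u]).
\]
The coefficients of $\nn_s[u]$ add up to $-(\xi_s-q)L\T I_su$. By \eqref{eq:basic} and \eqref{eq:transport}, $\mathcal Q(\nn_s[u])\le C\|I_su\|^2$, so $I\preceq Y\preceq CI$. The form $\mathcal Q$ is quadratic and the $\nn_s$ are independent and centered. Thus
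\[
\mathcal Q(\mu)=\|\mu_0\|^2+\E\mathcal Q(\mathcal T\mu)=\|\mu_0\|_Y^2+\mathcal Q(\E\mathcal T\mu).
\]
Iterating gives $\oint\|F_0^{-1}\mu\|_Y^2\le\mathcal Q(\mu)$. Consequently,
\[
\sum_s\E\oint\|F_0^{-1}\nn_s[u]\|_Y^2\le\|u\|_Y^2-\|u\|^2\le(1-c)\|u\|_Y^2 .\qedhere
\]
\end{proof}

We can now state the main convergence result.

\begin{theorem}\label{th:M}
Assume (A1)--(A3) and \eqref{eq:balance}. There are $c,C>0$, depending only on $\nu,\tau,q$, such that the iteration \eqref{eq:model} satisfies \eqref{eq:main} for all $0<\theta\le c\Res^{-1/2}$. In particular, on a family of problems with $\nu,\tau,q$ fixed and $\Res$ bounded, every sufficiently small fixed $\theta$ gives a mean-square rate independent of $p$.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{th:general} with Lemmas~\ref{lem:P12} and~\ref{lem:P3}.
\end{proof}

\begin{remark}
Consider $P_1$ elements for a uniformly coercive second-order Dirichlet problem, on a quasi-uniform three-dimensional mesh of size $h$. The scaled matrix is a constant multiple of $h^{-1}$ times the stiffness matrix. The inverse and Sobolev inequalities give $x_i^2\le Ch^{-1}\|x\|_{L^6}^2\le Cx\T Ax$. Hence $\Res\le C$, for any partition.
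\end{remark}

\subsection{Relaxation-based generalization}

The sign conditions can be dropped if the local solves are under-relaxed by a fixed amount.

\begin{theorem}\label{th:spd}
Assume (A1), (A2), \eqref{eq:balance} and $\Omega_s=O_s$. There is $\omega_0>0$, depending only on $\nu$ and $\tau$, such that the conclusions of Theorem~\ref{th:M} hold if $\omega:=\max_s\omega_s\le\omega_0$.
\end{theorem}
\begin{proof}
Constants in this proof do not depend on $q$ or $\omega$. The matrix $M$ is symmetric with $cI\preceq M\preceq CI$, so (P1) holds with $Z=0$. The operator $L\T=AM$ is self-adjoint for the inner products of both $A^{-1}$ and $M$, and its eigenvalues $l$ lie in $(0,C]$. For $|w|\le1$,
\[
a+\lambda l=(1-w)+ql+O(q|1-w|).
\]
Since $q\le\omega$ and $\re(1-w)\ge0$, we get $|a+\lambda l|\ge c(|1-w|+ql)$ for small $\omega$. This proves (P2). Using \eqref{eq:noise} and $\E\xi_s^2\le\omega q$,
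\[
\sum_s\E\oint\|F_0^{-1}\nn_s[u]\|^2\le C\omega q\|u\|^2\sup_{0<l\le C}\oint\frac{l^2+|1-w|^2}{(|1-w|+ql)^2}\le C\omega\|u\|^2 .
\]
So (P3) holds with $Y=I$ for small $\omega$, and Theorem~\ref{th:general} applies.
\end{proof}

\begin{remark}
This covers three-dimensional compressible elasticity with Dirichlet conditions on quasi-uniform meshes, with connected subdomains and componentwise constant coarse functions. By Korn's inequality, the arguments given above for (A2) and for $\Res\le C$ still apply.
\end{remark}

\section{Implementation aspects}\label{sec:impl}

For the coarse solver \eqref{eq:agg}, the right-hand side required by \eqref{eq:model} is
\[
P\T b-\sum_rP\T AI_rx^{k-\alpha_r(k)} .
\]
Process $r$ can compute its term from the unknowns it owns, as in the assembly of \cite{Glusa}. The non-blocking snapshots of \cite{GM} also produce a vector of this form. Sums of mutually inconsistent local residuals are not covered.

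The function $\sigma$ may stay constant for up to $\tau$ ticks, and the model does not count how often a coarse solution is applied. In the notation of \cite{GM}, this is the case $\zeta=\infty$. Under load imbalance, the choice
\[
\omega_s=\frac{\min_rq_r}{q_s}
\]
gives \eqref{eq:balance}. A process twice as fast as the slowest one thus takes half steps. This rule uses mean speeds only and requires no waiting.

Let $\Res$ be bounded and $\theta$ be fixed and small. By \eqref{eq:energy}, reducing the root-mean-square energy error by a factor $\epsilon$ takes $O(\log p+\log\epsilon^{-1})$ ticks. In the same model, a barrier waits for the largest of $p$ geometric variables, which has order $\log p$. A synchronous method with a fixed contraction factor therefore takes order $\log p\cdot\log\epsilon^{-1}$ ticks. This comparison assumes, as the model does, that the coarse latency stays bounded.

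\section{Results for Poisson's problem}\label{sec:poisson}

\subsection{Preliminaries}

Let $A$ be the $(2d+1)$-point Dirichlet Laplacian on $\{1,\dots,mJ\}^d$, scaled to unit diagonal. The sets $O_s$ are cubes of side $m\ge2$, indexed by $s\in\{1,\dots,J\}^d$, so $p=J^d$. The box $\Omega_s$ extends $O_s$ within the grid by $m'$ layers, where $0\le2m'<m$. The coarse solver is \eqref{eq:agg}. Then $\widetilde A$ is $m^{d-1}$ times the scaled Dirichlet Laplacian on $\{1,\dots,J\}^d$.

Assumptions (A1)--(A3) hold uniformly in $J$. For $i\in O_s$, the row $S_{i\cdot}$ is the exit distribution from $\Omega_s$ of the simple random walk started at $i$ and killed outside the grid. The standard Green function estimates \cite[Chapter~4]{LL} give
\[
\Res\asymp p\quad(d=1),\qquad\Res\asymp\log p\quad(d=2),\qquad\Res\asymp1\quad(d\ge3).
\]
In this section, constants may also depend on $d$, $m$, the speeds and the delay laws.

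\subsection{Scaling}

\begin{theorem}\label{th:sharp}
Consider this Poisson problem with $q_s=q$ and $\omega_s=1$.
\begin{itemize}
\item[(i)] The estimate \eqref{eq:main} holds for $0<\theta\le c\Res^{-1/2}$. For $d\ge3$, a small fixed $\theta$ gives a rate independent of $p$.
\item[(ii)] Let $d\in\{1,2\}$, $\sigma(k)=k-\sigma_0$ and $\eta\in(0,2]$. There is $C_\eta$ such that, for $J$ large and $\theta\ge C_\eta\Res^{-1/2}$,
\[
\limsup_{k\to\infty}\big(\E\|e^k\|^\eta\big)^{1/k}>1
\]
for all $e^0$ outside a proper subspace.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{th:M}. We prove (ii).

\emph{Step 1: an orthogonal expansion.}
Let $\bar e^k$ be the conditional expectation of $e^k$ given all the variables $\xi$. Averaging \eqref{eq:error} over the delays gives $\bar e^{k+1}=\bar e^k+\Xi(k)D^k$. Here $D^k$ is a deterministic linear function of the recent $\bar e^j$, and $D^0=-Le^0$.

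Replace $\Xi$ by $qI$ in this recursion, and let $H_\ell$ be the response of $D^{t+\ell}$ to a perturbation of $\bar e^{t+1}$. Then
\[
D^k=\E D^k+\sum_{t<k}\sum_s(\xi_s(t)-q)H_{k-t}I_sD^t .
\]
Iterating expands $D^k$ into products of the variables $\xi_s(t)-q$ at distinct ticks. These products are orthogonal.

Let $\alpha_0,\beta_0,\gamma_0$ be the smallest possible delays. Put $\ell_1=1+\gamma_0$ and $\ell_2=\ell_1+\alpha_0+\beta_0+\sigma_0>\ell_1$. The matrix $H_{\ell_1}$ is a multiple of $I$ plus $c_1S$. The coarse solver first responds at lag $\ell_2$, so $H_{\ell_2}$ is a polynomial in $S$ of degree at most $\ell_2$, minus $c_2\theta S\Pi$. Here $c_1,c_2>0$. Hence
\[
I_rH_{\ell_1}I_s=c_1I_rSI_s\quad(r\ne s),\qquad
I_sH_{\ell_2}I_r=-c_2\theta I_sS\Pi I_r\quad(|s-r|_\infty>\ell_2).
\]
Note also that $I_rSI_r=0$.

Let $\mathcal U$ be the set of indices in $[J/4,3J/4]^d$. Call $r$ \emph{admissible for $s$} if $|r-s|_\infty>\ell_2$ and every $r'$ with $|r'-r|_\infty\le1$ lies in $\mathcal U$. To a vector $v$ supported on $O_s$, with $s\in\mathcal U$, associate the \emph{children}
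\[
v'=I_{s'}S\T I_r\Pi\T S\T v,\qquad r\text{ admissible for }s,\quad s'\in\mathcal U .
\]
Start from one coordinate vector supported in such a block. Let $a_j$ and $b_j$ be the sums of $(\one\T v)^2$ and of $\|v\|^2$ over its $j$-th generation.

For $k=j(\ell_1+\ell_2)$, keep in the expansion only the products that start at tick $0$ and whose lags alternate between $\ell_1$ and $\ell_2$. The transposes of their coefficient matrices include the $j$-fold child maps, up to the factor $(-c_1c_2\theta)^j$. Summing over the initial errors $e^0=L^{-1}\delta_i$ produces Frobenius norms, and gives
\begin{equation}\label{eq:chaos}
\sum_{e^0}\E\|D^{j(\ell_1+\ell_2)}\|^2\ge(c\theta^2)^jb_j .
\end{equation}

\emph{Step 2: the coarse Green function.}
Let $G=\widetilde A^{-1}$. Write $\partial y(r)=y_{r+\mathbf e_1}-y_{r-\mathbf e_1}$, where $\mathbf e_1$ is the first lattice direction. For $s\in\mathcal U$ and $J$ large, we claim that
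\begin{equation}\label{eq:green}
\sum_{r\text{ admissible for }s}|\partial G(\cdot,s)(r)|^2\ge c\Res .
\end{equation}
If $d=1$, then $G(\cdot,s)$ is linear on each side of $s$, with slopes of modulus at least $c$, and the claim follows.

If $d=2$, then $mG(r,s)=g_s(r)-\mathfrak a(r-s)$. Here $\mathfrak a(x)=\frac2\pi\log|x|+\mathrm{const}+O(|x|^{-2})$ is the potential kernel, and $g_s$ is harmonic with boundary values $\mathfrak a(\cdot-s)$ \cite[Sections~4.4 and~4.6]{LL}. The oscillation of $g_s$ is bounded, so its differences on $\mathcal U$ are $O(1/J)$ \cite[Section~6.3]{LL}. With $x=r-s$,
\[
\partial G(\cdot,s)(r)=-\frac{4x_1}{\pi m|x|^2}+O\big(|x|^{-2}+J^{-1}\big).
\]
The admissible $x$ include the lattice points of an open quarter disc of radius $J/5$, apart from a bounded set. Over this set, the squares of the main term add up to at least $c\log J$, and those of the errors to $O(1)$. This proves \eqref{eq:green}.

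\emph{Step 3: growth of the generations.}
Let $v$ be supported on $O_s$, with $s\in\mathcal U$. We have $\Pi\T S\T v=APy$ with $y=GP\T S\T v$. Since $S\one=\one$ on $O_s$, the vector $P\T S\T v-(\one\T v)\delta_s$ has zero sum. It is supported on $s$ and its neighbors, so
\[
y=(\one\T v)G(\cdot,s)+y',\qquad\|y'\|_{\widetilde A}\le C\|v\| .
\]
As $N\preceq A^{-1}$, we have $G(s,s)\le\Res$. Therefore
\begin{equation}\label{eq:up}
\sum_{v'}\|v'\|^2\le C\|APy\|^2\le C\|y\|_{\widetilde A}^2\le C_5\big(\Res(\one\T v)^2+\|v\|^2\big).
\end{equation}

Fix an admissible $r$, and let $\phi$ equal $s_1'-r_1$ on each block $O_{s'}$. On $O_r$, the vector $S\phi$ is the harmonic extension of $\phi|_{\partial\Omega_r}$. It is odd under reflection in the midplane of $O_r$ orthogonal to $\mathbf e_1$. By the strong maximum principle on the half box, it is positive on the right face of $O_r$. Its sum over that face is thus a positive constant, its sum over the left face is the opposite, and its sums over the other faces vanish.

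At $i\in O_r$, the value $(APy)_i$ is the sum of $(y_r-y_{r'})/(2d)$ over the faces containing $i$, where $r'$ is the block across the face. It follows that
\[
\sum_{s'}(s_1'-r_1)\,\one\T I_{s'}S\T I_rAPy=(S\phi)\T I_rAPy=-c_3\,\partial y(r),\qquad c_3>0 .
\]
Only neighbors $s'$ of $r$ contribute. The Cauchy--Schwarz inequality and \eqref{eq:green} give, after enlarging $C_5$,
\begin{equation}\label{eq:low}
\sum_{v'}(\one\T v')^2\ge c\sum_{r\text{ admissible}}|\partial y(r)|^2\ge c_5\Res(\one\T v)^2-C_5\|v\|^2 .
\end{equation}
By \eqref{eq:up} and \eqref{eq:low}, $a_{j+1}\ge c_5\Res a_j-C_5b_j$ and $b_{j+1}\le C_5(\Res a_j+b_j)$, with $a_0=b_0=1$. Put $C_6=\max(1,4C_5/c_5)$. For $\Res$ large, induction gives $b_j\le C_6a_j$ and $a_{j+1}\ge\frac12c_5\Res a_j$. Since $b_j\ge m^{-d}a_j$, the right-hand side of \eqref{eq:chaos} is at least $c(c\theta^2\Res)^j$.

\emph{Step 4: moments of order $\eta$.}
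Let $V^k$ collect the current and past values of $e$, and the past values of $\tilde e$ and $\hat e$, needed to continue \eqref{eq:error}. Then $V^{k+1}=T_kV^k$ with independent, identically distributed matrices $T_k$. Let $\mathcal W$ be the span of all states reached with positive probability from some $e^0$.

The map $\mathcal B\mapsto\E\mathcal B(T_0\,\cdot)$ on quadratic forms on $\mathcal W$ preserves the positive semidefinite cone. Its spectral radius $\rho$ is therefore an eigenvalue, with a nonzero semidefinite eigenform $\mathcal B$ \cite[Chapter~1]{BP}. By Steps 1 and 3 and Jensen's inequality, $\rho^{\ell_1+\ell_2}\ge c\theta^2\Res$. We have $\E\mathcal B(V^k)=\rho^k\mathcal B(V^0)$. If $\mathcal B(V^0)$ vanished for every $e^0$, then $\mathcal B$ would vanish on $\mathcal W$. So $\mathcal B(V^0)>0$ for $e^0$ outside a proper subspace.

We use the following form of hypercontractivity \cite[Chapter~10]{OD}. Take independent finitely valued variables whose atoms all have mass at least $c$. A sum of functions, each depending on at most three of them, has $L^4$ norm at most $C$ times its $L^2$ norm. By Minkowski's inequality the same holds for Euclidean-valued sums. The vector $T_0V$ is such a sum, so H\"older's inequality gives
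\[
\E\mathcal B(T_0V)^{\eta/2}\ge\big(c_\eta\rho\,\mathcal B(V)\big)^{\eta/2},\qquad V\in\mathcal W .
\]
For $C_\eta$ large we have $c_\eta\rho>1$, and $\E\mathcal B(V^k)^{\eta/2}$ grows exponentially. Finally, $\|V^k\|$ is bounded by a multiple of $\max_{0\le j\le4\tau}\|e^{k-j}\|$, uniformly in $k$. This proves (ii).
\end{proof}

\subsection{Load imbalance}\label{sec:imbalance}

Condition \eqref{eq:balance} cannot be omitted, even in three dimensions. The three speeds below may be arbitrarily close.

\begin{theorem}\label{th:imbalance}
Consider the Poisson problem with $d=3$, a fixed overlap $m'$, and a fixed $m$ that is large enough in terms of $m'$. Let $\alpha=\beta=\gamma=0$, $\sigma(k)=k-\sigma_0$ with $\sigma_0\ge8$, and $\omega_s=1$. Suppose that the speed of process $s$ is $q_1$, $q_2$ or $q_3$ according to $s_1$ modulo $3$, where these are fixed distinct numbers in $(0,1)$. Then, for every fixed $\theta>0$ and all large $J$,
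\[
\limsup_{k\to\infty}\|\E e^k\|^{1/k}>2
\]
for all $e^0$ outside a proper subspace.
\end{theorem}

\begin{proof}
Let $Q$ be the diagonal matrix of the owners' speeds, $T=I-QL$ and $\ell=\sigma_0+1\ge9$. Taking expectations in \eqref{eq:error} gives
\[
\big(I-wT+\theta w^\ell QS\Pi\big)\sum_kw^k\,\E e^k=e^0 .
\]
It suffices to show that the determinant of this matrix has a zero in $|w|<1/2$. The determinant equals $\det(I-wT)\,\mathcal D(w)$, where
\[
\mathcal D(w)=\det\Big(I+\theta\sum_{i\ge0}w^{\ell+i}B_i\Big),\qquad B_i=\widetilde A^{-1}P\T AT^iQSP .
\]
Suppose that there is no such zero. Since $T$ is substochastic, $\mathcal D$ is then a quotient of polynomials of degree $O(J^3)$ without zeros in $|w|<1/2$. Every fixed Taylor coefficient of $\log\mathcal D$ is therefore $O(J^3)$. As $5\ell>4\ell+8$, the coefficient of $w^{4\ell+8}$ is
\begin{equation}\label{eq:trace}
\sum_{j=1}^4\frac{(-1)^{j-1}\theta^j}{j}\sum_{i_1+\dots+i_j=(4-j)\ell+8}\tr(B_{i_1}\cdots B_{i_j}).
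\end{equation}
We show that it has order $J^4$.

\emph{Step 1: limits of the traces.}
Let $\nabla$ be the gradient on the coarse grid, including boundary edges, so that $\widetilde A$ is a multiple of $\nabla\T\nabla$. We have $P\T A=\nabla\T\Psi$, where $\Psi v$ assigns to a coarse edge one sixth of the difference between the sums of $v$ over the two adjoining faces. A missing face counts as zero. Thus $B_i=K\Phi_i$, with $K=\widetilde A^{-1}\nabla\T$ and $\Phi_i=\Psi T^iQSP$. For fixed $i$, the operator $\Phi_i$ has bounded entries and bounded range, and is periodic away from the boundary.

The singular values of $K$ are comparable to $J/|\mathbf k|$, for $\mathbf k\in\{1,\dots,J\}^3$. Its singular vectors are sampled sine functions and their normalized gradients. By H\"older's inequality for Schatten norms, the terms of \eqref{eq:trace} with $j\le3$ are $O(J^3\log J)$.

Since $\sum|\mathbf k|^{-4}<\infty$, truncating $J^{-1}K$ to $|\mathbf k|\le k_0$ causes an error in the Schatten $4$-norm that tends to $0$ as $k_0\to\infty$, uniformly in $J$. Between the remaining singular vectors, the matrix elements of $\Phi_i$ are Riemann sums. They converge to the matrix elements of multiplication by the cell average of the periodic edge field $\Phi_i\one$. By reflection symmetry, this average is $\vartheta_i\mathbf e_1$ for a scalar $\vartheta_i$. Hence, for some $c>0$,
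\begin{equation}\label{eq:limit}
J^{-4}\tr(B_{i_1}B_{i_2}B_{i_3}B_{i_4})\to c\,\vartheta_{i_1}\vartheta_{i_2}\vartheta_{i_3}\vartheta_{i_4}\tr\mathcal K^4,
\qquad\mathcal K=(-\Delta)^{-1/2}\partial_{x_1}(-\Delta)^{-1/2}.
\end{equation}
Here $\Delta$ is the Dirichlet Laplacian of the unit cube. The operator $\mathcal K$ is skew-adjoint and nonzero, so $\tr\mathcal K^4>0$.

\emph{Step 2: the cell averages.}
We work on the infinite periodic grid, where $S\one=\one$. Let $\mathfrak d(v)$ be the sum of $v$ over the right face of a block minus its sum over the left face, added over three consecutive layers. Then $\vartheta_i$ is a fixed nonzero multiple of $\mathfrak d(T^iQ\one)$.

Let $f,g$ be periodic and constant on layers. Then $\mathfrak d(f)=0$. By reflection symmetry, $\mathfrak d(g\cdot Sf)$ is a multiple of $\sum_lg_l(f_{l+1}-f_{l-1})$, which is antisymmetric in $(f,g)$. Expanding $T=(I-Q)+QS$ therefore gives
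\[
\vartheta_0=\vartheta_1=0,\qquad
\mathfrak d(T^2Q\one)=\mathfrak d(QSQSQ\one)=\sum_{i,j\in\{-1,0,1\}}c_{i,j}\sum_{l\bmod3}q_l\,q_{l+i}\,q_{l+i+j}.
\]
To define $c_{i,j}$, take the probability that two successive jumps of the Markov chain $S$ change the layer by $i$ and by $j$. Sum it over the starting points of a right face, and subtract the same sum over a left face. Reflection gives $c_{-i,-j}=-c_{i,j}$, so the last expression equals
\[
(c_{1,-1}+c_{0,1}-c_{1,0})(q_1-q_2)(q_1-q_3)(q_2-q_3).
\]

The first coordinate of a simple random walk is recurrent. It moves $m'+1$ steps to the right, and then $2m'+1$ steps back, within a finite time whose law does not depend on $m$. Start the walk at a uniform point of a right face. With probability tending to $1$ as $m\to\infty$, it makes these two moves before approaching any other face. Thus $c_{1,-1}=m^2(1+o(1))$, while $c_{0,1}$ and $c_{1,0}$ are $o(m^2)$. For large $m$ we get $\vartheta_2\ne0$.

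Among the terms of \eqref{eq:trace} with $j=4$, only $i_1=\dots=i_4=2$ has a nonzero limit in \eqref{eq:limit}. So \eqref{eq:trace} has order $J^4$, a contradiction.
\end{proof}

\begin{remark}
For the same problem and speeds, the relaxation rule of Section~\ref{sec:impl} and a small fixed $\theta$ give a rate independent of $p$, by Theorem~\ref{th:M}.
\end{remark}

\section{Conclusion}\label{sec:concl}

Under independent random timing with bounded, identically distributed delays, asynchronous multiplicative coarse-space correction tolerates a damping factor of order $\Res^{-1/2}$, provided the speeds are equal or compensated. With piecewise constant coarse functions, the method is weakly scalable for Poisson's problem in three dimensions. In one or two dimensions with constant coarse latency, no fixed damping keeps it mean-square stable. Uncompensated speed differences can destroy stability in three dimensions as well. The three-dimensional results are consistent with the scaling and the sensitivity to imbalance reported in \cite{GM}.

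Several questions remain open. Our constants depend on the subdomain size and on the delay bound, and we do not show that the value $\theta=1$ used in those experiments is admissible. Delays correlated in time or with the updates are not covered. The divergence results concern moments, and we have not proved almost sure divergence.

\end{document}
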